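# Sharp Condition-Number Thresholds for Evolution Strategies in Mixed-Integer Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many mixed-integer evolution strategies (ES) round a Gaussian sample and bound its standard deviation in the integer coordinates. Existing guarantees for this integer handling concern a separable function whose integer variables are already optimal. We analyze the whole run of the (1+1)-LUB-ES, from any initial state, on smooth strongly convex functions with coupled variables. Under a non-degeneracy condition, we characterize its possible limits. When the unconstrained minimizer is feasible, we find two sharp thresholds for the condition number $\kappa$. For $\kappa<2$, the expected runtime is polynomial in the dimensions, the initial distance, and $\log(1/\epsilon)$. For $\kappa>2$, every elitist algorithm that observes only successes and failures can need exponential time, even with full covariance adaptation. For $\kappa<3+2\sqrt2$, the (1+1)-LUB-ES still converges linearly to the optimum, whereas above this value it can keep a wrong integer vector forever. Finally, for $\kappa>3$, no black-box algorithm has polynomial runtime.

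## 1 Introduction

The (1+1)-ES with success-based step-size adaptation is well understood in the continuous domain. Drift analysis gives its runtime on the sphere [1], on smooth strongly convex functions [16], and under the Polyak–Łojasiewicz condition [13]. On such functions, the condition number affects only the speed of convergence.

For mixed-integer problems, a common design rounds some coordinates of the sample and keeps their standard deviations above a lower bound [11, 15, 19]. An additional upper bound was proposed in [10]. Hamano, Uchida, and Shirakawa [12] modeled the design with both bounds as the (1+1)-LUB-ES. They proved its linear convergence on a lexicographic sphere function, for sufficiently many integer variables that start at their optimal values, and left the optimization of the integer variables open.

Little is known about a complete run when the variables interact. Akimoto et al. [2] showed experimentally that interactions mislead a related method. For binary variables, Auger et al. analyzed a hybrid (1+1)-EA-ES on the separable SphereOneMax function, as described in [14]. Kötzing and Sander [14] proved that this hybrid needs exponential time to leave a trap of a particular coupled function, and that a bilevel algorithm avoids the trap. These results do not tell us how much interaction a rounding-based ES tolerates, or whether a better adaptation rule would tolerate more.

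In this study, we answer both questions in terms of the condition number $\kappa$. Consider smooth strongly convex functions of $d$ continuous and $n$ integer variables whose unconstrained minimizer is feasible, as it is for SphereInt and EllipsoidInt. Our main results for this class are as follows.

| Range | Result | Theorem |
|---|---|---|
| $\kappa<2$ | The (1+1)-LUB-ES has polynomial runtime from every initial state. | 3 |
| $\kappa>2$ | Every success-based elitist algorithm can need $e^{\Omega(n)}$ evaluations. | 4 |
| $\kappa>3$ | Every black-box algorithm can need $e^{\Omega(n)}$ evaluations. | 5 |
| $\kappa<3+2\sqrt2$ | The (1+1)-LUB-ES converges linearly to the optimum from every initial state, in polynomial time if $n=1$. | 2, 3 |
| $\kappa>3+2\sqrt2$ | It can miss the optimum forever. Every success-based elitist algorithm can need $e^{\Omega(d)}$ evaluations, even if $n=1$. | 2, 4 |

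Thus, no success-based elitist algorithm, including the (1+1)-CMA-ES with Margin [19], is efficient on a longer interval of condition numbers than the (1+1)-LUB-ES. We also treat arbitrary $\kappa$ and infeasible minimizers (Theorems 1 and 3). All upper bounds hold in every dimension and use the condition on the target success rate found in [12].

The main difficulty is that the elitist solution may accept worse integers, and each accepted integer mutation raises the standard deviation of that coordinate. We show that the resulting excursions above the lower bound are short unless they make progress, and that they barely reduce the continuous step-size.

Several ideas come from earlier work. Logarithmic step-size penalties follow [1], and counting iterations by type follows [6]. He [13] showed in the continuous domain that large steps either fail or make progress. Our Proposition 1 plays that role, with a different proof that allows a simultaneous integer mutation. Convergence to neighborhood-optimal points is classical for mixed-variable direct search [3, 9]. Proposition 6 combines interpolation inequalities in the manner of [8], and Theorem 4 uses an elitist black-box model in the spirit of [7]. Exponential oracle lower bounds for general convex integer optimization are surveyed in [5]. Theorem 5 obtains one for smooth, well-conditioned functions with a feasible unconstrained minimizer.

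## 2 Formulations

### 2.1 Notation

The search space is $\mathcal X=\mathbb R^d\times\mathbb Z^n$ with $d,n\ge1$, and its points are written $y=(x,z)$. The vector $e_i$ is the unit vector of the $i$-th integer coordinate. We write $\mathrm{Int}[u]=\lfloor u+1/2\rfloor$, $(u)_+=\max\{u,0\}$, and $\log^+u=(\log u)_+$. The standard normal distribution function is $\Phi$, and $\xi$ denotes a standard normal variable or vector. Probability and expectation given the history before iteration $t$ are $\Pr_t$ and $\mathbb E_t$.

### 2.2 Algorithms

The (1+1)-LUB-ES [12, Algorithm 2] has parameters $\alpha>1$, $s>1$, and $\sigma_{\rm LB}>0$. Let $\beta=\alpha^{1/(s-1)}$. Its state consists of the elitist solution $y_t=(x_t,z_t)$, the step-size $\sigma_t$, and the integer standard deviations $\tau_{t,1},\dots,\tau_{t,n}\ge\sigma_{\rm LB}$, which are written $\sigma_t\langle D_t\rangle_i$ in [12]. Iteration $t$ proceeds as follows.

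1. Sample $\xi_t\sim\mathcal N(0,I_d)$ and $\xi'_t\sim\mathcal N(0,I_n)$. Set $\zeta_{t,i}=\mathrm{Int}[\tau_{t,i}\xi'_{t,i}]$ and $y'=(x_t+\sigma_t\xi_t,\ z_t+\zeta_t)$.
2. If $f(y')\le f(y_t)$ (*success*), set $y_{t+1}=y'$ and $\sigma_{t+1}=\alpha\sigma_t$. Set $\tau_{t+1,i}=\alpha\tau_{t,i}$ if $\zeta_{t,i}\ne0$, and $\tau_{t+1,i}=\tau_{t,i}$ otherwise.
3. Otherwise (*failure*), set $y_{t+1}=y_t$, $\sigma_{t+1}=\sigma_t/\beta$, and $\tau_{t+1,i}=\max\{\sigma_{\rm LB},\tau_{t,i}/\beta\}$ for all $i$.

Let $p=2\Phi(-1/(2\sigma_{\rm LB}))$ be the mutation probability of one integer at the lower bound. Throughout, we assume

$$(1-p)^n\ge q_0>2/s. \tag{1}$$

For example, $s=6$ and the usual choice $p=1/(d+n)$ satisfy (1) with $q_0=1/e$ in all dimensions. The symbols $c$ and $C$ denote positive constants that depend only on $\alpha$, $s$, and $q_0$. Their values may change from line to line.

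We call an algorithm *success-based* if it keeps one elitist solution, replaces it exactly when the candidate is no worse, and observes nothing about $f$ except these outcomes. It may generate candidates in $\mathcal X$ by any randomized rule, with unlimited memory.

### 2.3 Problems

The function $f:\mathbb R^{d+n}\to\mathbb R$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We set $\kappa=L/\mu$. Algorithms evaluate $f$ only on $\mathcal X$. Define

$$v(y)=f(y)-\min_{\mathcal X}f,\qquad v_t=v(y_t),\qquad T_\epsilon=\min\{t:v_t\le\epsilon\}.$$

We assume $0<\epsilon<v_0$. We call $f$ *aligned* if its minimizer over $\mathbb R^{d+n}$ belongs to $\mathcal X$. In proofs, we translate that minimizer to the origin.

For $z\in\mathbb Z^n$, let $x(z)=\arg\min_xf(x,z)$ and $F(z)=f(x(z),z)$. We call $z$ *stable* if $f(x(z),z')>F(z)$ for all integer vectors $z'\ne z$. We call it *unstable* if $f(x(z),z')<F(z)$ for some integer vector $z'$. The only remaining case is an exact tie.

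## 3 Analysis

Let $P_t$ be the conditional success probability of iteration $t$. The mutation is symmetric and almost surely nonzero. By strict convexity, a mutation and its negative cannot both succeed, so

$$P_t\le1/2. \tag{2}$$

Appendix B proves the propositions, and Appendix C proves the theorems.

### 3.1 Useful Properties of the Normal Distribution

The first proposition turns a success probability at one step-size into progress at the next smaller step-size. It does not require $\varphi(0)\le0$, so it also applies after an integer mutation that worsens $f$.

**Proposition 1.** *Let $\varphi:\mathbb R^d\to\mathbb R$ be $\mu$-strongly convex, and suppose $\Pr(\varphi(\sigma\xi)\le0)\ge\delta>0$. Then*

$$\mathbb E[(-\varphi(\sigma\xi/\beta))_+]\ge c_{\delta,\beta}\,\mu\sigma^2d,$$

*where $c_{\delta,\beta}>0$ depends only on $\delta$ and $\beta$.*

The second proposition shows that successes with very small gains are unlikely.

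**Proposition 2.** *Let $\varphi:\mathbb R\to\mathbb R$ be $\mu$-strongly convex, and let $\eta,\sigma,\tau>0$. Then*

$$\Pr(-\eta\mu\sigma^2<\varphi(\sigma\xi)\le0)\le2\sqrt\eta,\qquad \Pr(-\mu/2<\varphi(\mathrm{Int}[\tau\xi])\le0)\le1/\tau.$$

### 3.2 Hitting Time of (1+1)-LUB-ES

Let $\bar\tau_t=\max_i\tau_{t,i}$. We call iteration $t$ *settled* if $\bar\tau_t=\sigma_{\rm LB}$. An *excursion* is a maximal sequence of consecutive unsettled iterations. The initial state enters our bounds through

$$R_0=\frac{v_0}{\mu}+\left|\log\frac{L\sigma_0^2}{v_0}\right|+\log\frac{2nd\,\bar\tau_0}{\sigma_{\rm LB}}.$$

We first bound the total length of the excursions.

**Proposition 3.** *For every bounded stopping time $S$,*

$$\mathbb E[\#\{t<S:t\text{ is unsettled}\}]\le C\left(R_0+\mathbb E\Big[\sum_{t<S,\ t\text{ settled}}\sqrt{P_t}\Big]\right).$$

Next, let $\zeta=\mathrm{Int}[\sigma_{\rm LB}\xi]\in\mathbb Z^n$ and define

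$$\Delta(y)=\max\left\{\frac{\|\nabla_xf(y)\|^2}{Ld},\ \ \mathbb E\big[(f(x,z)-f(x,z+\zeta))_+\big]\right\}.$$

Up to a constant, the first term is the progress guaranteed to a continuous ES that knows a suitable step-size. The second is the progress of integer mutation without any continuous perturbation. The next proposition shows that the (1+1)-LUB-ES achieves the larger of the two, up to a factor $C\kappa$.

**Proposition 4.** *Let $\rho:[0,v_0]\to(0,\infty)$ be nondecreasing, and let $T=\min\{t:\Delta(y_t)<\rho(v_t)\}$. Then*

$$\mathbb E[T]\le C\left(\kappa\int_0^{v_0}\frac{\mathrm dv}{\rho(v)}+\log\frac{\rho(v_0)}{\rho(0)}+R_0\right).$$

### 3.3 Global Convergence and the Threshold $3+2\sqrt2$

Leaving a stable integer vector near its conditional optimum requires a continuous step of constant length. The following proposition implies that only finitely many such steps are sampled.

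**Proposition 5.** *Let $B\subseteq\mathcal X$ be measurable with $y_0\in B$, and let $S=\min\{t:y_t\notin B\}$. Then*

$$\mathbb E\Big[\sum_{t<S}\sigma_t^2\Big]\le C\left(\sigma_0^2+\frac{f(y_0)-\inf_Bf}{\mu}\right).$$

Together with Proposition 4, this identifies the limits of the algorithm.

**Theorem 1.** *Consider the (1+1)-LUB-ES from any initial state, with any $\kappa$ and without assuming alignment.*

1. *If $z$ is stable and $F(z)<f(y_0)$, then with positive probability $z_t=z$ for all $t\ge1$.*
2. *If every $z$ with $F(z)\le f(y_0)$ is stable or unstable, then almost surely $y_t$ converges to $(x(z),z)$ for some stable $z$.*
3. *If, in addition, only one of these vectors is stable, then the limit is the optimum and*
$$\mathbb E[T_\epsilon]\le C_0+C\kappa^2d\log(v_0/\epsilon).$$
*Here $C_0$ depends on $f$, the parameters, and the initial state, but not on $\epsilon$.*

It remains to decide when a non-optimal vector can be stable. Let $\kappa_*=3+2\sqrt2\approx5.83$.

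**Proposition 6.** *Suppose $\nabla f(0)=0$ and $\kappa\le\kappa_*$. Then, for every $z$,*

$$F(z)-f(x(z),0)\ge\tfrac12(\mu-L/\kappa_*)\|z\|^2.$$

**Theorem 2.** *If $f$ is aligned and $\kappa<\kappa_*$, then from every initial state the (1+1)-LUB-ES converges almost surely to the optimum, and the bound in Theorem 1(3) holds.*

*Conversely, for every $\kappa>\kappa_*$ and all $d,n$, there is an aligned quadratic with condition number $\kappa$ and a non-optimal stable vector $z$. From every initial state with $f(y_0)>F(z)$, the algorithm keeps $z$ forever with positive probability. Without alignment, such a quadratic exists for every $\kappa>1$.*

The last statement shows that benchmarks with a feasible unconstrained minimizer hide a failure that arbitrarily weak coupling can cause.

### 3.4 Polynomial Runtime and the Threshold 2

The constant $C_0$ can be exponentially large, because an improving integer mutation may have to change many coordinates. For a polynomial bound, we need progress from single coordinates. Define

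$$G_i(y)=\max\{0,\ f(y)-f(y+e_i),\ f(y)-f(y-e_i)\},\qquad \Gamma(y)=\|\nabla_xf(y)\|+\sum_{i=1}^nG_i(y).$$

**Proposition 7.** *The inequality*

$$\Gamma(y)\ge\theta\sqrt{Lv(y)} \tag{3}$$

*holds in each of the following cases. In (a)–(c), it holds for all $y\in\mathcal X$.*

- *(a) $f$ is aligned, $\kappa<2$, and $\theta=1/\kappa-1/2$.*
- *(b) $f$ is aligned, $n=1$, $\kappa<\kappa_*$, and $\theta=(1/\kappa-1/\kappa_*)/(5\kappa^2)$.*
- *(c) $f$ is an aligned quadratic whose Hessian $H$ satisfies $H-\frac12\sum_i(e_i^\top He_i)e_ie_i^\top\succeq\theta LI$.*
- *(d) $f$ is arbitrary, $v(y)\ge\kappa Ln/2$, and $\theta=(2\kappa)^{-1/2}$.*

Case (c) includes SphereInt and EllipsoidInt, with $\theta=1/(2\kappa)$ for every $\kappa$.

**Theorem 3.** *Suppose (3) holds with $\theta\in(0,1]$ for all $y\in\mathcal X$ with $v(y)>\epsilon$. Then, from every initial state, the (1+1)-LUB-ES satisfies*

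$$\mathbb E[T_\epsilon]\le C\left(\frac{\kappa d}{\theta^2}\log\frac{ev_0}{\epsilon}+\frac{\kappa}{\theta p}\sqrt{\frac{v_0}{L}}+R_0\right).$$

For example, fix $\mu$ and $L$ with $\kappa<2$, and take $p=1/(d+n)$ and $\sigma_0=\tau_{0,i}=1$. On every aligned function, from distance $r\ge1$ and for $\epsilon\le1/2$,

$$\mathbb E[T_\epsilon]\in O\big(d\log(1/\epsilon)+(d+n)r+r^2\big). \tag{4}$$

By case (d), the accuracy $\kappa Ln/2$ is reached in polynomial time on every smooth strongly convex function.

The first term in (4) is already necessary on the sphere [1, 12]. The next proposition shows that the term $r/p=(d+n)r$ is necessary for moderate $r$, when a distant coordinate starts at the lower bound.

**Proposition 8.** *Fix $\gamma<\alpha^{-2}$ and let $p$ be sufficiently small. Suppose $1\le r\le p^{-\gamma}$ and $\tau_{0,1}=\sigma_{\rm LB}$. With probability at least $1/2$, the first integer coordinate moves by less than $r$ during the first $\lfloor r/(4p)\rfloor$ iterations.*

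### 3.5 Lower Bounds for Other Algorithms

Neither threshold can be raised by changing the bounds on the standard deviations, the step-size rule, or the covariance matrix. In this subsection, $c_\kappa>0$ depends only on $\kappa$, and all instances have $\mu,L\in\Theta(1)$ for fixed $\kappa$.

**Theorem 4.** *Consider any success-based algorithm started at $(x_0,0)$ with $\|x_0\|\le c_\kappa$, and any $t\ge1$.*

1. *Let $\kappa>2$ and $n\ge2$. There is an aligned quadratic with condition number $\kappa$, whose minimizer has norm $\sqrt n$, such that $\Pr(v_t<n/2)\le2te^{-c_\kappa n}$.*
2. *Let $\kappa>\kappa_*$ and $n=1$. There is an aligned quadratic with condition number $\kappa$, whose minimizer has norm at most $\sqrt2$, such that $\Pr(v_t<c_\kappa)\le2te^{-c_\kappa d}$.*

Slightly above the first threshold, exact function values, non-elitist selection, and a free choice of the initial point do not help either.

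**Theorem 5.** *Let $\kappa>3$, and consider any randomized algorithm that adaptively evaluates $f$ at $t$ points of $\mathcal X$. There is an aligned function with $\mu=1$, $L\le\kappa$, and minimizer in $\{0\}\times\{0,1\}^n$ such that, with probability at least $1-(t+1)e^{-c_\kappa n}$, every evaluated point $y$ has $v(y)\ge c_\kappa n$.*

For fixed $\kappa>3$, the accuracy $O(n)$ that the (1+1)-LUB-ES reaches in polynomial time is therefore optimal, up to a constant factor, among all black-box algorithms.

## 4 Conclusion

We have analyzed the complete run of the (1+1)-LUB-ES on smooth strongly convex mixed-integer problems. On aligned functions, the threshold for polynomial runtime is $\kappa=2$, and the threshold for global convergence is $\kappa=3+2\sqrt2$. No success-based algorithm is efficient beyond the first threshold, or beyond the second when there is one integer variable. Handling stronger coupling in general requires a different use of the evaluations, such as the nested search of [14], or further structure in the problem.

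Several questions remain. We have not treated the boundary values of $\kappa$, or general black-box algorithms for $2\le\kappa\le3$. Theorem 4 concerns worst-case starting points. We do not know whether the term $r^2$ in (4) is needed, and the factor $\kappa^2$ in Theorem 1 is weaker than the factor $\kappa$ known in the continuous domain [13].

## A Existing Theorems

Besides Hoeffding's inequality, we use three standard results.

**Theorem A1** ([17, Theorem 2.1.5]). *If $h$ is convex with an $M$-Lipschitz gradient, then*

$$h(y')\ge h(y)+\langle\nabla h(y),y'-y\rangle+\frac{\|\nabla h(y)-\nabla h(y')\|^2}{2M}.$$

**Theorem A2** ([18, Proposition 12.60]). *A closed proper convex function is differentiable with an $M$-Lipschitz gradient if and only if its conjugate is $(1/M)$-strongly convex.*

**Theorem A3** ([4, Lemma 2.2]). *If $u$ is uniform on the unit sphere of $\mathbb R^d$, $\|e\|=1$, and $0\le\gamma<1$, then $\Pr(|\langle u,e\rangle|\ge\gamma)\le2e^{-d\gamma^2/2}$.*

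## B Proofs of Propositions

We write $a=\log\alpha$ and $b=\log\beta$. By (1), $a=(s-1)b>b$ and $np\le\log(1/q_0)$.

### B.1 Proofs of Propositions about the Normal Distribution

**Proof of Proposition 1.** Let $u^\circ$ be the point of minimum norm in the closed convex set $A=\{u:\varphi(\sigma u)\le0\}$. If $u^\circ\ne0$, then $A$ lies in the half-space $\langle u,u^\circ\rangle\ge\|u^\circ\|^2$, so $\delta\le\Phi(-\|u^\circ\|)$. In either case, $\|u^\circ\|^2\le2\log(1/\delta)$.

The unit ball has volume at most $(2\pi e/d)^{d/2}$. Hence any ball of radius $\sqrt{\eta d}$ has Gaussian measure at most $(e\eta)^{d/2}$, which is at most $\delta/2$ for $\eta=\delta^2/(4e)$. Remove the ball of this radius around $u^\circ$ from $A$. The remainder $A'$ has measure at least $\delta/2$.

Set $h=(\beta-1)u^\circ$. For $u\in A'$, the point $(u+h)/\beta$ is a convex combination of $u$ and $u^\circ$. Strong convexity gives

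$$\varphi\big(\sigma(u+h)/\beta\big)\le-\frac{\beta-1}{2\beta^2}\,\mu\sigma^2\eta d.$$

By the Cauchy–Schwarz inequality,

$$\frac\delta2\le\Pr(\xi\in A')=\mathbb E\big[\mathbf 1_{\{\xi\in A'+h\}}e^{\langle h,\xi\rangle-\|h\|^2/2}\big]\le\Pr(\xi\in A'+h)^{1/2}e^{\|h\|^2/2}.$$

Thus $\Pr(\xi\in A'+h)$ is bounded below in terms of $\delta$ and $\beta$, which proves the claim. ∎

**Proof of Proposition 2.** For two points on the same side of the minimizer, $|\varphi(u)-\varphi(u')|\ge\mu(u-u')^2/2$. Hence $\{u:-\eta\mu\sigma^2<\varphi(u)\le0\}$ has length at most $2\sigma\sqrt{2\eta}$. The density bound $1/(\sigma\sqrt{2\pi})$ gives the first inequality.

The integers $k$ with $\varphi(k)\le0$ are consecutive. Each of them except the two extreme ones satisfies

$$\varphi(k)\le\tfrac12(\varphi(k-1)+\varphi(k+1))-\mu/2\le-\mu/2.$$

Each extreme one has probability at most $1/(\tau\sqrt{2\pi})$, which gives the second inequality. ∎

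### B.2 Proofs in the Analysis of the Hitting Time

**Proof of Proposition 3.** Let $\pi_t=\Pr_t(v_t-v_{t+1}\ge\mu/2)$. Since $v_t$ is nonincreasing, $\mathbb E[\sum_t\pi_t]\le2v_0/\mu$.

*Step 1: one coordinate.* Consider a coordinate with $\tau=\tau_{t,i}>\sigma_{\rm LB}$. Let $\tilde\tau\in\{\alpha\tau,\tau,\tau/\beta\}$ be its next value before the lower bound is applied. By (2), $\Pr_t(\tilde\tau=\tau/\beta)\ge1/2$.

An increase requires both $\zeta_{t,i}\ne0$ and a success. We bound the first event by Chebyshev's inequality. We bound the second by Proposition 2, conditioning on all other coordinates of the mutation. This gives

$$\Pr\nolimits_t(\tilde\tau=\alpha\tau)\le\min\{4\tau^2,\ \pi_t+1/\tau\}.$$

Set $\delta_0=b/(4a)$, $u_-=\log(\sqrt{\delta_0}/2)$, and $u_+=\log(1/\delta_0)$. The probability above is at most $\delta_0+\pi_t$ unless $\log\tau\in[u_-,u_+]$.

Define a concave increasing function $\chi$ by $\chi'(u)=3^{(u_++a-\bar u)/b}$, where $\bar u$ is the projection of $u$ onto $[u_--b,\,u_++a]$. Then $1\le\chi'\le K$ for a constant $K$. Put $u=\log\tau$ and $J=\chi(\log\tilde\tau)-\chi(u)$, so that $|J|\le Ka$.

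If $u\notin[u_-,u_+]$, concavity gives

$$\mathbb E_t[J]\le\chi'(u)\big(a(\delta_0+\pi_t)-b/2\big)\le-b/4+Ka\pi_t.$$

If $u\in[u_-,u_+]$, an increase adds at most $\chi'(u)b/\log3$, and a decrease subtracts exactly twice this amount. By (2), $\mathbb E_t[J]\le-b/(2\log3)\le-b/4$.

Let $\nu=b/(8K^2a^2)$, so that $\nu Ka\le1$, and let $\gamma=\nu b/16$. Since $e^w\le1+w+w^2$ for $|w|\le1$, both cases yield

$$\mathbb E_t[e^{\nu J}]\le1-2\gamma+\pi_t. \tag{5}$$

*Step 2: all coordinates.* Define

$$W(\tau)=e^{\nu(\chi(\log\tau)-\chi(\log\sigma_{\rm LB}))},\qquad \Lambda_t=\sum_{i:\,\tau_{t,i}>\sigma_{\rm LB}}W(\tau_{t,i}),\qquad Z_t=\log(1+\Lambda_t).$$

For $\tau\ge\sigma_{\rm LB}$, we have $(\tau/\sigma_{\rm LB})^\nu\le W(\tau)\le(\tau/\sigma_{\rm LB})^{\nu K}$. In particular, $Z_0\le CR_0$ and $W(\alpha\sigma_{\rm LB})\le e$.

A coordinate at the lower bound enters the sum with probability at most $p$, and a coordinate that reaches the lower bound leaves the sum. Hence (5) gives

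$$\mathbb E_t[\Lambda_{t+1}]\le(1-2\gamma+\pi_t)\Lambda_t+e\,np.$$

If $t$ is unsettled, then $\Lambda_t\ge1$. By concavity of the logarithm, there is a constant $\Lambda_*$ such that

$$\mathbb E_t[Z_{t+1}-Z_t]\le-\gamma+\pi_t+\frac{e\,np}{1+\Lambda_t}\le-\frac\gamma2+\pi_t+C\,\mathbf 1_{\{\Lambda_t\le\Lambda_*\}}. \tag{6}$$

If $t$ is settled, then $Z_t=0$ and $Z_{t+1}\le eN\mathbf 1_{\{\text{success}\}}$. Here $N\sim\mathrm{Bin}(n,p)$ is the number of mutated integers. Since $\mathbb E[N^2]\le C$,

$$\mathbb E_t[Z_{t+1}-Z_t]\le C\sqrt{P_t}. \tag{7}$$

*Step 3: summation.* Choose a constant integer $k$ with $\beta^k\ge\Lambda_*^{1/\nu}$. When $0<\Lambda_t\le\Lambda_*$, a sequence of $k$ failures ends the excursion, and this sequence has probability at least $2^{-k}$. Given its start, an excursion therefore contains at most $k2^k$ such iterations in expectation.

Every excursion starts at time $0$ or immediately after a settled success. Thus the expected number of unsettled $t<S$ with $\Lambda_t\le\Lambda_*$ is at most

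$$k2^k\Big(1+\mathbb E\Big[\sum_{t<S,\ t\text{ settled}}P_t\Big]\Big).$$

Summing (6) and (7) over $t<S$, and using $Z_S\ge0$ and $P_t\le\sqrt{P_t}$, proves the claim. ∎

**Proof of Proposition 4.** We may assume $T>0$. Let $S=\min\{T,H\}$ for an integer $H$. Write $\rho_t=\rho(v_t)$ and

$$I=\int_0^{v_0}\frac{\mathrm dv}{\rho(v)},\qquad R=R_0+I+\log\frac{\rho(v_0)}{\rho(0)}.$$

By (1), we can choose a constant $h>0$ with $\beta h\le1/2$ and

$$p_+:=q_0\big(\tfrac12-2\sqrt{\beta h}\big)>1/s.$$

Define the nonincreasing reference step-size $\ell_t=h\sqrt{\rho_t/(Ld)}$. Since $\rho_0\le\Delta(y_0)\le2v_0$ and $v_0/\rho_0\le I$, we have $|\log(\sigma_0/\ell_0)|\le CR$.

*Step 1: three types of settled iterations.* Let $0<\delta<\min\{1/s,\,b/(4a)\}$ be chosen later. Until that choice, constants without a subscript do not depend on $\delta$. We call a settled iteration $t<S$

- *small* if $\sigma_t\le\ell_t/\alpha$ and a success with $\zeta_t=0$ has conditional probability at least $p_+$;
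- *large* if $\sigma_t\ge\beta\ell_t$ and $P_t\le\delta$;
- *productive* otherwise.

We claim that every productive iteration satisfies

$$\mathbb E_t[v_t-v_{t+2}]\ge c_\delta\rho_t/\kappa. \tag{8}$$

First suppose that $\sigma_t<\beta\ell_t$ and that the second term of $\Delta(y_t)$ is at least $\rho_t$. Given $\zeta_t$, the event

$$\langle\nabla_xf(x_t,z_t+\zeta_t),\xi_t\rangle\le0,\qquad\|\xi_t\|^2\le2d$$

has probability at least $1/4$. On this event, smoothness bounds the loss from the continuous mutation by $L\sigma_t^2d\le\rho_t/4$. Hence $\mathbb E_t[v_t-v_{t+1}]\ge3\rho_t/16$, and (8) holds.

Next suppose that $\sigma_t<\beta\ell_t$ and that $g=\nabla_xf(y_t)$ satisfies $\|g\|^2\ge Ld\rho_t$. Then

$$f(x_t+\sigma_t\xi_t,z_t)-f(y_t)\le\sigma_t\|g\|\left(\frac{\langle g,\xi_t\rangle}{\|g\|}+\frac{\beta h\|\xi_t\|^2}{2d}\right).$$

The right side is negative when $\langle g,\xi_t\rangle/\|g\|\le-\sqrt{\beta h}$ and $\|\xi_t\|^2/d\le1/\sqrt{\beta h}$. These conditions hold together with probability at least $\frac12-2\sqrt{\beta h}$. A success with $\zeta_t=0$ therefore has probability at least $p_+$. As the iteration is not small, $\sigma_t>\ell_t/\alpha$ and $P_t>\delta$.

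These last two inequalities also hold for a productive iteration with $\sigma_t\ge\beta\ell_t$. It remains to derive (8) from them.

With probability at least $\delta/2$ over $\zeta$, the success probability given $\zeta$ is at least $\delta/2$. For such $\zeta$, Proposition 1 applies to $\varphi=f(x_t+\cdot\,,z_t+\zeta)-f(y_t)$. Iteration $t$ fails with probability at least $1/2$. The next iteration is then settled, with the same elitist solution and step-size $\sigma_t/\beta$. Consequently, $\mathbb E_t[v_t-v_{t+2}]\ge c_\delta\mu\sigma_t^2d$. Since $\sigma_t>\ell_t/\alpha$, this proves (8).

Let $N_{\rm s},N_{\rm l},N_{\rm p},N_{\rm u}$ be the expected numbers of small, large, productive, and unsettled iterations before $S$. Monotonicity of $\rho$ gives $\sum_t(v_t-v_{t+2})/\rho_t\le2I$. By (8),

$$N_{\rm p}\le C_\delta\kappa I. \tag{9}$$

*Step 2: small iterations.* If $t+1$ is unsettled, the lower bound was not active for the coordinate attaining $\bar\tau_{t+1}$. Therefore

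$$\bar\tau_{t+1}/\sigma_{t+1}\le\bar\tau_t/\sigma_t. \tag{10}$$

For a settled $t<S$, let $t'$ be the earlier of $S$ and the next settled time. By (10), $\sigma_u\ge\sigma_t$ for $t\le u<t'$, and so $\sigma_{t'}\ge\sigma_t/\beta$.

Set $X_t=\log^+(\ell_t/\sigma_t)$. Then $X_{t'}-X_t\le b$ in every case, and $X_{t'}=X_t=0$ if $t$ is large. If $t$ is small, a success with $\zeta_t=0$ gives $t'=t+1$ and $X_{t'}\le X_t-a$. Hence, for small $t$,

$$\mathbb E_t[X_{t'}-X_t]\le-ap_++b(1-p_+)=-b(sp_+-1)<0.$$

By (10), the value of $X$ at the first settled time is at most $X_0+\log(\bar\tau_0/\sigma_{\rm LB})+b\le CR$. Telescoping over the settled times and using $X_S\ge0$ gives

$$N_{\rm s}\le C(R+N_{\rm p}). \tag{11}$$

*Step 3: large iterations.* Set $Y_t=\log^+(\sigma_t/\ell_t)$. The quantity

$$Y_{t+1}-Y_t-\log(\ell_t/\ell_{t+1})$$

is always at most $a$. For large $t$, its conditional expectation is at most $a\delta-b/2\le-b/4$. The terms $\log(\ell_t/\ell_{t+1})$ sum to at most $\frac12\log(\rho(v_0)/\rho(0))$. Since $Y_S\ge0$,

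$$N_{\rm l}\le C(R+N_{\rm s}+N_{\rm p}+N_{\rm u}). \tag{12}$$

Proposition 3 gives

$$N_{\rm u}\le C(R+N_{\rm s}+N_{\rm p}+\sqrt\delta\,N_{\rm l}). \tag{13}$$

Choose the constant $\delta$ so that the coefficient of $N_{\rm l}$ obtained by inserting (13) into (12) is at most $1/2$. All four counts are finite, so (9) and (11)–(13) give $\mathbb E[S]\le C(\kappa I+R)$. Let $H\to\infty$. ∎

### B.3 Proofs in the Analysis of Global Convergence

**Proof of Proposition 5.** Let $D_t=(v_t-v_{t+1})\mathbf 1_{\{t+1<S\}}$, so that $\sum_tD_t\le f(y_0)-\inf_Bf$. Condition on all coordinates of the mutation except the first continuous one. By Proposition 2, a success with gain less than $\eta\mu\sigma_t^2$ has probability at most $2\sqrt\eta$. Hence, on $\{t<S\}$,

$$\mathbb E_t[\sigma_{t+1}^2\mathbf 1_{\{t+1<S\}}]\le(\beta^{-2}+2\alpha^2\sqrt\eta)\sigma_t^2+\frac{\alpha^2}{\eta\mu}\mathbb E_t[D_t].$$

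Choose $\eta$ so that the first coefficient equals $(1+\beta^{-2})/2<1$. Summing up to a finite horizon, rearranging, and letting the horizon grow proves the claim. ∎

**Proof of Proposition 6.** Let $g=f-\frac12(\mu-L/\kappa_*)\|z\|^2$. This function is $(L/\kappa_*)$-strongly convex with an $L$-Lipschitz gradient. Put $x=x(z)$, $O=(0,0)$, $P=(x,z)$, and $Q=(x,0)$. The claim is $g(Q)\le g(P)$.

Rescale $g$ so that its two constants are $1-1/\sqrt2$ and $1+1/\sqrt2$, and set $\psi=g-\|\cdot\|^2/2$. The function $\psi+\|\cdot\|^2/(2\sqrt2)$ is convex with a $\sqrt2$-Lipschitz gradient. Theorem A1 applied to it gives, for any points $A,B$,

$$2\sqrt2\,(\psi(A)-\psi(B))\le\sqrt2\,\langle\nabla\psi(A)+\nabla\psi(B),A-B\rangle+\Sigma(A,B), \tag{14}$$

where $\Sigma(A,B)=\frac12\|A-B\|^2-\|\nabla\psi(A)-\nabla\psi(B)\|^2$. Adding (14) for $(A,B)$ and $(B,A)$ shows that $\Sigma\ge0$.

We have $\nabla\psi(O)=0$. Since $\nabla_xg(P)=0$, we can write $\nabla\psi(P)=(-x,u)$ and $\nabla\psi(Q)=(k,w)$. For the pairs $(Q,P)$, $(Q,O)$, and $(O,P)$, the right sides of (14) are

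$$\begin{aligned}
E_1&=-\sqrt2\langle u+w,z\rangle+\tfrac12\|z\|^2-\|k+x\|^2-\|w-u\|^2,\\
E_2&=\sqrt2\langle k,x\rangle+\tfrac12\|x\|^2-\|k\|^2-\|w\|^2,\\
E_3&=\sqrt2\|x\|^2-\sqrt2\langle u,z\rangle+\Sigma(O,P),
\end{aligned}$$

with $\Sigma(O,P)=\frac12\|z\|^2-\frac12\|x\|^2-\|u\|^2$. Let $\vartheta=\sqrt2-1$, which satisfies $\vartheta^2+2\vartheta=1$. Expanding the squares verifies the equality in

$$\begin{aligned}
2\sqrt2\,(\psi(Q)-\psi(P))&\le\vartheta E_1+(1-\vartheta)(E_2+E_3)+2\vartheta\,\Sigma(O,P)\\
&=\sqrt2\|z\|^2-\|k\|^2-\big\|z/\sqrt2+u+\vartheta w\big\|^2-2\vartheta\|u-w\|^2.
\end{aligned}$$

Therefore $g(Q)-g(P)=\psi(Q)-\psi(P)-\|z\|^2/2\le0$. ∎

### B.4 Proofs in the Analysis of the Runtime

**Proof of Proposition 7.** Let $L_i=e_i^\top He_i$ in case (c), and $L_i=L$ otherwise. A unit step against the sign of the partial derivative shows that

$$|\partial_{z_i}f(y)|\le G_i(y)+L_i/2. \tag{15}$$

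In cases (a)–(c), we have $v(y)\le L\|y\|^2/2$, so it suffices to prove $\Gamma(y)\ge\theta L\|y\|$.

*Cases (a) and (c).* Since $|z_i|\le z_i^2$ for integers, (15) gives

$$\langle\nabla f(y),y\rangle-\tfrac12\sum_iL_iz_i^2\le\Gamma(y)\|y\|.$$

The left side is at least $\theta L\|y\|^2$. This follows from strong convexity in case (a), and from the assumption on $H$ in case (c).

*Case (b).* Let $\eta=\mu-L/\kappa_*$ and $g=\nabla_xf(y)$. Strong convexity and smoothness give $\|x-x(z)\|\le\|g\|/\mu$ and $\|x(z)\|\le\kappa|z|$. The function $f(\cdot,z)-f(\cdot,0)$ is $L|z|$-Lipschitz. By convexity in $z$ and Proposition 6,

$$|z|\,G_1(y)\ge f(x,z)-f(x,0)\ge\eta z^2/2-\kappa|z|\,\|g\|.$$

Thus $|z|\le2\kappa\Gamma(y)/\eta$, and

$$\|y\|\le2\kappa|z|+\Gamma(y)/\mu\le5\kappa^2\Gamma(y)/\eta.$$

*Case (d).* Strong convexity and (15) give

$$\sqrt{2\mu v(y)}\le\|\nabla f(y)\|\le\Gamma(y)+L\sqrt n/2.$$

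When $v(y)\ge\kappa Ln/2$, the last term is at most half of the left side. ∎

**Proof of Proposition 8.** Let $u=1/(2\sigma_{\rm LB})$. The substitution $w\mapsto w+2u$ in the Gaussian tail integral gives

$$\Phi(-3u)\le e^{-4u^2}\Phi(-u), \tag{16}$$

which is also a case of [12, Proposition 1].

Call an iteration *bad* if either $\tau_{t,1}=\sigma_{\rm LB}$ and $|\zeta_{t,1}|\ge2$, or $\tau_{t,1}>\sigma_{\rm LB}$ and $\zeta_{t,1}\ne0$. Within the given horizon, the expected number of mutations of coordinate 1 at the lower bound is at most $r/4$.

Before the first bad iteration, each such mutation raises $\tau_{t,1}$ to at most $\alpha\sigma_{\rm LB}$. At most $s$ failures restore the lower bound, and these take at most $2s$ iterations in expectation. By (16) and $2\Phi(-u/\alpha)\le e^{-u^2/(2\alpha^2)}$, the probability of a bad iteration is at most

$$\frac r4\left(e^{-4u^2}+2s\,e^{-u^2/(2\alpha^2)}\right).$$

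This tends to zero as $p\to0$, because $e^{-u^2/2}=p^{1-o(1)}$. By Markov's inequality, there are fewer than $r$ mutations at the lower bound with probability at least $3/4$. If no iteration is bad, these are the only mutations of coordinate 1, and each has length one. ∎

## C Proofs of Main Theorems

**Proof of Theorem 1.** The set $K=\{y\in\mathcal X:f(y)\le f(y_0)\}$ is compact and contains finitely many integer vectors. Define

$$U(z,\eta)=\{(x,z):f(x,z)<F(z)+\eta\}.$$

For each stable $z$, there are $\eta_0,r_0>0$ such that a success leaving $U(z,\eta_0)$ requires $\|\sigma_t\xi_t\|\ge r_0$. Otherwise, there would be points $(x_k,z_k)\in\mathcal X$ with $x_k\to x(z)$, $z_k\ne z$, and $f(x_k,z_k)\le F(z)+1/k$. The vectors $z_k$ are bounded, so a constant subsequence would contradict stability. We choose the same $\eta_0,r_0$ for all stable vectors that occur in $K$.

*Claim 1.* Let $0<\eta<\min\{\eta_0,f(y_0)-F(z)\}$. With positive probability, the first candidate lies in $U(z,\eta)$ and is accepted. By (2), with positive probability enough failures follow to give $\sigma_t^2\le\eta/\mu$.

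Apply Proposition 5 from this state with $B=U(z,\eta)$. By Markov's inequality and a union bound, the probability of ever leaving $B$ is at most

$$\frac d{r_0^2}\,\mathbb E\Big[\sum_{t<S}\sigma_t^2\Big]\le\frac{Cd\eta}{\mu r_0^2}.$$

This is less than one for small $\eta$.

*Claim 2.* The function $\Delta$ is continuous on $K$, since only finitely many values of $\zeta$ contribute to it. It vanishes only at points $(x(z),z)$ for which $z$ is not unstable, and is therefore stable by assumption.

Let $U_\eta$ be the union of the sets $U(z,\eta)$ over the stable vectors in $K$. By compactness, $\Delta\ge\rho_\eta>0$ on $K\setminus U_\eta$. Apply Proposition 4 with the constant function $\rho_\eta$, restarting at each deterministic time. Almost surely, the process visits every $U_{1/j}$, $j\in\mathbb N$, at arbitrarily late times.

Proposition 5 with $B=\mathcal X$ gives $\sum_t\Pr(\|\sigma_t\xi_t\|\ge r_0)<\infty$. By the Borel–Cantelli lemma, only finitely many such steps occur. Hence the process eventually stays in one set $U(z,\eta_0)$. Its visits to the sets $U_{1/j}$ imply $f(y_t)\to F(z)$, and so $x_t\to x(z)$.

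*Claim 3.* An optimal integer vector is not unstable, so it is the unique stable vector. On $U_{\eta_0}$, strong convexity gives $\|\nabla_xf(y)\|^2\ge2\mu v(y)$. Therefore, with

$$\rho(v)=\min\left\{\rho_{\eta_0},\ \frac{\max\{v,\epsilon\}}{\kappa d}\right\},$$

we have $\Delta(y_t)\ge\rho(v_t)$ for all $t<T_\epsilon$. Moreover,

$$\int_0^{v_0}\frac{\mathrm dv}{\rho(v)}\le\frac{v_0}{\rho_{\eta_0}}+\kappa d\log\frac{ev_0}\epsilon,\qquad\frac{\rho(v_0)}{\rho(0)}\le\frac{v_0}\epsilon.$$

Proposition 4 proves the bound. ∎

**Proof of Theorem 2.** Suppose $f$ is aligned and $\kappa<\kappa_*$. Proposition 6 shows that every $z\ne0$ is unstable, and $z=0$ is stable. Theorem 1 gives the first statement.

For the converse, let $\lambda=(\kappa-1)/(\kappa+1)$. For a unit vector $u\in\mathbb R^d$ and $\omega\in(1/2,1]$, consider the following function, which has the type-II interaction of [2]:

$$f(x,z)=\|x-\lambda z_1u\|^2+(1-\lambda^2)(z_1-\omega)^2+\sum_{i\ge2}z_i^2. \tag{17}$$

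Its extreme Hessian eigenvalues are $2(1\pm\lambda)$, so its condition number is $\kappa$. The optimal integer vector has $z_1=1$.

The non-optimal vector $z=0$ has $x(0)=0$ and $F(0)=(1-\lambda^2)\omega^2$. Every integer $z_1\notin\{0,1\}$ satisfies $|z_1-\omega|\ge\omega$. Comparing with $z_1=1$ therefore shows that $z=0$ is stable exactly when

$$\lambda^2>(1-\lambda^2)(2\omega-1).$$

For $\omega=1$, the function is aligned, and the condition becomes $\lambda^2>1/2$, or equivalently $\kappa>\kappa_*$. For any $\kappa>1$, the condition holds when $\omega$ is close to $1/2$. Theorem 1(1) completes the proof. ∎

**Proof of Theorem 3.** Let $u=1/(2\sigma_{\rm LB})$. By (1), $q_0\le1-p=\Pr(|\xi|<u)\le u$. By (16), any prescribed unit mutation $\pm e_i$ at a settled iteration has probability at least

$$\frac p2\big(1-e^{-4q_0^2}\big)q_0\ge cp.$$

The second term of $\Delta(y)$ is therefore at least $cp\sum_iG_i(y)$.

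Whenever $v(y)>\epsilon$, inequality (3) shows that $\|\nabla_xf(y)\|$ or $\sum_iG_i(y)$ is at least $\frac12\theta\sqrt{Lv(y)}$. Hence $\Delta(y)\ge\rho(v(y))$ for

$$\rho(v)=\min\left\{\frac{\theta^2\bar v}{4d},\ cp\theta\sqrt{L\bar v}\right\},\qquad\bar v=\max\{v,\epsilon\}.$$

This function satisfies $\rho(v_0)/\rho(0)\le v_0/\epsilon$ and

$$\int_0^{v_0}\frac{\mathrm dv}{\rho(v)}\le\frac{4d}{\theta^2}\log\frac{ev_0}\epsilon+\frac2{cp\theta}\sqrt{\frac{v_0}L}.$$

The claim follows from Proposition 4. ∎

**Proof of Theorem 4.** In both parts, we draw $f$ from a family in which $f(\cdot,0)$ is an increasing function of $\|x\|$.

Consider a *reference run* in which every candidate with $z\ne0$ is rejected, and candidates with $z=0$ are compared by $\|x\|$. This run is independent of $f$. With the same random choices, the real run agrees with it until a candidate with $z\ne0$ is accepted. Such a candidate must have value at most $f(x_0,0)$.

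It therefore suffices to bound $\Pr(f(x,z)\le f(x_0,0))$ for each fixed $(x,z)$ with $z\ne0$. A union bound over the $t$ reference candidates, followed by averaging over $f$, then gives a fixed hard function.

*Claim 1.* Draw $w$ uniformly from $\{-1,1\}^n$ and set

$$f(x,z)=\tfrac12\|x\|^2+\tfrac12(z-w)^\top\Big(\kappa I-\frac{\kappa-1}nww^\top\Big)(z-w).$$

This function is aligned, has condition number $\kappa$, and satisfies $v(x,0)\ge n/2$.

Suppose $\|x_0\|^2\le(\kappa-2)/2$. For an integer vector $z\ne0$, we have $\langle w,z\rangle\le\|z\|^2$ and $\|z\|^2\ge1$. Hence

$$\begin{aligned}
f(x,z)-f(x_0,0)&\ge-\tfrac12\|x_0\|^2-\langle w,z\rangle+\frac\kappa2\|z\|^2-\frac{\kappa-1}{2n}\langle w,z\rangle^2\\
&\ge\frac{\kappa-2}4\|z\|^2-\frac{\kappa-1}{2n}\langle w,z\rangle^2.
\end{aligned}$$

By Hoeffding's inequality, the last expression is nonpositive with probability at most $2\exp\big(-\frac{(\kappa-2)n}{4(\kappa-1)}\big)$.

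*Claim 2.* Use (17) with $n=1$, $\omega=1$, and $u$ uniform on the unit sphere. Here $\lambda^2>1/2$ and $v(x,0)\ge1-\lambda^2$.

Suppose $\|x_0\|^2\le\lambda^2-1/2$, so that $f(x_0,0)\le1/2$. An accepted candidate with $z\ne0$ must satisfy $\|x-\lambda zu\|^2\le1/2$. This forces $x\ne0$. Considering the distance from $\lambda zu$ to the line through $x$, it also forces

$$\frac{\langle u,x\rangle^2}{\|x\|^2}\ge1-\frac1{2\lambda^2}>0.$$

By Theorem A3, this event has probability at most $2\exp\big(-\frac d2(1-\frac1{2\lambda^2})\big)$. ∎

**Proof of Theorem 5.** We construct functions with different minimizers that take the same value at almost every queried point. Let $\eta=\min\{1,(\kappa-3)/4\}$ and $L'=2+4\eta$.

*Step 1: one-dimensional functions.* For $j\in\{0,1\}$, define a continuously differentiable function $\psi_j$ by $\psi_j(0)=0$, $\psi_j'(0)=-j(1+\eta)$, and

$$\psi_j''=\begin{cases}2+3\eta&\text{on }(k,k+1)\text{ if }k+j\text{ is odd},\\ \eta&\text{on }(k,k+1)\text{ if }k+j\text{ is even}.\end{cases}$$

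The difference $\psi_1-\psi_0$ has period two and vanishes on $\mathbb Z$. Moreover,

$$0\le\psi_0(u)\le\tfrac12(2+3\eta)u^2,\qquad\psi_1(u)\ge-u-\eta^2/4. \tag{18}$$

For the last inequality, note that the convex function $\psi_1(u)+u$ equals $-\eta u+\frac12(2+3\eta)u^2$ on $[0,1]$ and attains its minimum inside this interval.

Define

$$\phi_j(u)=\tfrac12L'(u-j)^2-j(u+\eta^2/4),\qquad m_j(k)=\min_u\{\phi_j(u)-\psi_j(k)-\psi_j'(k)(u-k)\}.$$

There is a constant $M>0$, depending only on $\eta$, such that for all $k\in\mathbb Z$,

$$m_0(k)\ge\eta k^2/4,\qquad m_1(0)\ge\eta/2,\qquad m_1(k)\ge-M. \tag{19}$$

For the first bound, (18) and the $\eta$-strong convexity of $\psi_0$ show that the expression being minimized is at least $\frac\eta2(u^2+(u-k)^2)$. For the second, direct minimization gives $m_1(0)=\eta-\eta^2/(2L')-\eta^2/4$. For the third, convexity gives $m_1(k)\ge\min(\phi_1-\psi_1)$. This minimum is finite because $\psi_1(u)=\frac12(1+2\eta)u^2+O(1+|u|)$.

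*Step 2: the objective.* For $w\in\{0,1\}^n$, let

$$h_1(z)=\sum_i\psi_{w_i}(z_i),\qquad h_2(z)=\sum_i\phi_{w_i}(z_i),\qquad h=(\max\{h_1^*,h_2^*\})^*,$$

where $*$ denotes convex conjugation. Thus $h$ is the largest convex function below both $h_1$ and $h_2$. Both $h_1^*$ and $h_2^*$ are finite and $(1/L')$-strongly convex, and so is their maximum. By Theorem A2, $h$ has an $L'$-Lipschitz gradient. Hence

$$f_w(x,z)=\tfrac12(\|x\|^2+\|z\|^2)+h(z)$$

has $\mu=1$ and $L=1+L'\le\kappa$.

By (18), the affine function $-\sum_iw_i(z_i+\eta^2/4)$ lies below $h_1$ and $h_2$. It equals $h_2$ at $w$, so it is tangent to $h$ there. Consequently, $\nabla f_w(0,w)=0$ and $\min f_w\le-\|w\|^2/2$. In particular, $f_w$ is aligned.

Now let $z\in\mathbb Z^n$ satisfy $\sum_im_{w_i}(z_i)\ge0$. The tangent plane of $h_1$ at $z$ then lies below $h_2$ as well as $h_1$. Therefore $h(z)=h_1(z)$, and

$$f_w(x,z)=f^\circ(x,z):=\tfrac12(\|x\|^2+\|z\|^2)+\sum_i\psi_0(z_i)\ge0. \tag{20}$$

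The function $f^\circ$ does not depend on $w$.

*Step 3: a random minimizer.* Draw the $w_i$ independently with $\Pr(w_i=1)=\bar p:=\eta/(4M+2\eta)$, and fix $z\in\mathbb Z^n$. By (19),

$$m_{w_i}(z_i)\ge\begin{cases}\eta w_i/2&\text{if }z_i=0,\\ \eta(1-w_i)/4-Mw_i&\text{if }z_i\ne0.\end{cases}$$

These lower bounds are independent and bounded, and each has mean at least $\bar p\eta/4$. By Hoeffding's inequality, (20) fails at $z$ with probability at most $e^{-c_\kappa n}$. After decreasing $c_\kappa$ if necessary, the event $\|w\|^2<\bar pn/2$ also has probability at most $e^{-c_\kappa n}$.

Run the algorithm on $f^\circ$. Its $t$ queries are independent of $w$. With probability at least $1-(t+1)e^{-c_\kappa n}$, equation (20) holds at all of them and $\|w\|^2\ge\bar pn/2$. On this event, the run on $f_w$ is identical, and every evaluated point has $v\ge\bar pn/4$. Averaging over $w$ gives the required function. ∎
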